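\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}

\title{\LARGE \bf The Critical Replay Ratio of On-Policy Temporal Difference Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many replayed updates per observed transition on-policy temporal difference (TD) learning with linear function approximation can tolerate. Consider a buffer of the $N$ latest transitions, a discount factor $\gamma\ge 1/2$, a learning rate $\alpha$, and $K$ minibatch updates per transition. For uniform replay, we prove that the critical value of $\alpha K$ has order $\sqrt{1-\gamma}\,\max\{1,(1-\gamma)N\}$. Below this order, the method is mean-square stable on every ergodic chain, whatever its mixing time or the conditioning of its bounded features. Above it, the expected error grows exponentially on some chain. The analysis treats the buffer as the mode of a Markov jump linear system. We also show that uniform replay is far from the most stable choice. Favoring old transitions raises the critical value to $\gamma^{-2N}$, up to polynomial factors, and no sampling rule based on age does better.
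\end{abstract}

\section{INTRODUCTION}

Temporal difference (TD) learning \cite{sutton1988} is the standard method for estimating value functions in reinforcement learning (RL). With linear function approximation and on-policy data, it converges asymptotically \cite{tsitsiklis1997} and admits finite-time error bounds \cite{bhandari2018,srikant2019,samsonov2024}. These results concern algorithms that use each transition at most once. In practice, transitions are usually stored in a buffer and replayed many times \cite{lin1992,mnih2015}.

Our subject is the replay ratio, which is the number of updates made per new transition \cite{fedus2020}. A high ratio trades computation for data, but it often makes learning unstable \cite{nikishin2022,doro2023}. Proposed causes include neural networks overfitting early data \cite{nikishin2022} and the mismatch between the target policy and the policies that filled the buffer \cite{voelcker2025}. We remove both causes and ask the basic question that remains: how large can the replay ratio be for on-policy linear TD learning?

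Existing theory does not answer this question. Van Hasselt, Hessel, and Aslanides \cite[Proposition~1]{vanhasselt2019} argue that uniform replay is stable when the buffer consists of complete episodes. They remark, without proof, that this extends to buffers that receive one transition at a time. Asymptotic convergence with replay is studied in \cite{dicastro2022}. Lim and Lee \cite{lim2024} give finite-time bounds for the algorithm considered here, in the tabular case with one update per transition. Other analyses concern specially designed replay schedules \cite{agarwal2022,nakul2026}. General results on linear recursions with Markov noise \cite{srikant2019,hu2019} give stability below a learning rate that depends on the unknown problem.

We give an answer that is sharp up to absolute constants. Let $N$ be the buffer size, $K$ the replay ratio, $\alpha$ the learning rate, and $\gamma\ge1/2$ the discount factor. For uniform replay, the largest ratio that is safe on all problems satisfies
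\[
\alpha K\asymp \sqrt{1-\gamma}\,\max\{1,(1-\gamma)N\}.
\]
Theorem~\ref{thm:stable} proves stability and a finite-time error bound below this level, and Theorem~\ref{thm:diverge} proves divergence above it. In particular, for a first-in-first-out buffer, the extension suggested in \cite{vanhasselt2019} holds only below a critical ratio. Theorem~\ref{thm:weights} then optimizes over all sampling rules based on age, for which the critical ratio becomes exponential in $N$.

Several of our tools come from earlier work. We use the moment recursions and the stability test for Markov jump linear systems (MJLS) \cite{costa2006}, in the form developed for TD learning in \cite{hu2019,guo2022}. The fact that the buffer and the minibatch form a Markov chain appears in \cite{dicastro2022}. Bounds for TD learning that hold along every trajectory, without replay, are due to Schapire and Warmuth \cite{schapire1996}.

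\section{PRELIMINARIES}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $e_i$ for the standard basis vectors, and $\otimes$ for the Kronecker product. The spectral radius of $H$ is $\sigma(H)$. An absolute constant is one that depends on no parameter of the problem or of the algorithm.

\subsection{Policy evaluation with linear function approximation}
A fixed policy induces a Markov chain $\{s_j\}$ on a finite set $\mathcal S$, with rewards $R(s_j,s_{j+1})$. The value function for the discount factor $\gamma\in(0,1)$ is approximated by $\phi(s)^\tp\theta$, where $\phi(s)\in\R^p$. We call the chain, the rewards, and the features together an \emph{instance}. Write $\phi_j=\phi(s_j)$. The TD fixed point $\theta^*$ is the vector for which the residuals
\[
\varepsilon_j=R(s_j,s_{j+1})+(\gamma\phi_{j+1}-\phi_j)^\tp\theta^*
\]
satisfy $\E[\phi_j\varepsilon_j]=0$ in stationarity.

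\subsection{TD(0) with experience replay}
Transition $j$ is the pair $(s_j,s_{j+1})$. In round $t\ge0$, the buffer holds the transitions in $B_t=\{t-N+1,\dots,t\}$, and transition $j$ has age $t-j$. Ages are sampled from a probability vector $w=(w_0,\dots,w_{N-1})$. Uniform replay means $w_a=1/N$. Each round contains $K$ updates, so update $k$ belongs to round $t(k)=\lfloor k/K\rfloor$. We abbreviate $t(k)$ to $t$ when $k$ is clear. The method is given in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{TD(0) with Experience Replay}\label{alg}
\textbf{Input}: $\alpha$, $\gamma$, $\phi$, buffer size $N$, replay ratio $K$, minibatch size $b$, weights $w$\\
\textbf{Initialization}: choose $\theta_0$ and observe $s_{1-N},\dots,s_0$\\
\textbf{Iteration}: in round $t=0,1,\dots$, observe $s_{t+1}$. Then, for $k=tK,\dots,tK+K-1$:\\
a. Draw $j_1,\dots,j_b$ independently from $B_t$, choosing $j$ with probability $w_{t-j}$\\
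b. Update the weight:
\[
\theta_{k+1}=\theta_k+\frac{\alpha}{b}\sum_{i=1}^b\phi_{j_i}\big(R(s_{j_i},s_{j_i+1})+(\gamma\phi_{j_i+1}-\phi_{j_i})^\tp\theta_k\big).
\]
\end{algorithm}

\subsection{Problem statement}
Define
\[
\eta=\alpha K,\qquad \beta=1-\gamma^2,\qquad \Lambda=\sqrt\beta\,\max\{1,\beta N\},
\]
and note that $1-\gamma\le\beta\le2(1-\gamma)$. We seek the largest $\eta$ for which the error $\xi_k=\theta_k-\theta^*$ is mean-square stable on every instance. The following assumptions hold throughout. They ensure that $\theta^*$ exists and is unique \cite{tsitsiklis1997}.

\begin{assumption}\label{ass:chain}
The chain $\{s_j\}$ is irreducible and aperiodic, and it starts from its stationary distribution.
\end{assumption}

\begin{assumption}\label{ass:feat}
The features span $\R^p$ and satisfy $\norm{\phi(s)}\le1$. The learning rate satisfies $0<\alpha\le1/4$.
\end{assumption}

\section{Stability Analysis via MJLS Theory}

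\subsection{The buffer as a jump parameter}
Let $z_t$ consist of the states $(s_{t-N+1},\dots,s_{t+1})$ and the $Kb$ ages drawn in round $t$. Its values of positive probability are called modes. The process $\{z_t\}$ is an irreducible and aperiodic Markov chain on the finite set of modes, and we denote its transition probabilities by $p_{ij}$. One round of Algorithm~\ref{alg} is an affine map determined by the mode:
\begin{equation}\label{eq:mjls}
\xi_{(t+1)K}=H_{z_t}\xi_{tK}+G_{z_t}.
\end{equation}
Replacing every $\varepsilon_j$ by zero removes $G_{z_t}$ and gives the \emph{homogeneous} system. Let $\mathcal H_1$ and $\mathcal H_2$ be the block matrices whose $(j,i)$ blocks are $p_{ij}H_i$ and $p_{ij}H_i\otimes H_i$, respectively.

\begin{fact}[{\cite[Propositions 3.1 and 3.6, Theorem 3.9]{costa2006}}]\label{fact:mjls}
In the homogeneous system, the vector $q^t$ with blocks $\E[\xi_{tK}\mathbf 1_{\{z_t=i\}}]$ satisfies $q^{t+1}=\mathcal H_1q^t$. We have $\sigma(\mathcal H_2)<1$ if and only if $\sum_t\E\norm{\xi_{tK}}^2<\infty$ for every initial vector and mode. In that case $\sigma(\mathcal H_1)<1$.
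\end{fact}

We call the algorithm \emph{stable} on an instance if $\sigma(\mathcal H_2)<1$. The mean-squared error of \eqref{eq:mjls} then converges exponentially to a finite limit, which has a closed form \cite{hu2019,guo2022}.

We call the algorithm \emph{divergent} if $\sigma(\mathcal H_1)>1$. In that case $\mathcal H_1^tq^0$ grows exponentially for some $q^0$ supported on a single mode. This mode has positive probability, and the initial vectors for which it gives no such growth form a proper subspace. Hence, when the rewards are zero,
\[
\limsup_{t\to\infty}\frac1t\log\E\norm{\theta_{tK}-\theta^*}>0\qquad\text{for almost every }\theta_0.
\]

\subsection{An energy inequality along every trajectory}\label{sec:energy}
Suppose that all $w_a$ are positive. Fix the trajectory, so that $\E$ averages only over minibatches, and fix a horizon $T$. Set $\phi_j=0$ for $j>T$, and replace all residuals by zero in rounds $t\ge T$. This does not change the first $T$ rounds, and it leaves only finitely many nonzero terms in each sum below.

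For a sequence $u=(u_j)$, write $\norm{u}_t^2=\sum_{j\in B_t}w_{t-j}u_j^2$. In round $t$, let $\hat\varepsilon$ be the orthogonal projection of $(\varepsilon_j)_{j\in B_t}$ onto $\{(\phi_j^\tp x)_{j\in B_t}:x\in\R^p\}$ in this norm. Define $v_{j,k}=\phi_j^\tp\xi_k$, $d_{j,k}=v_{j,k}-\gamma v_{j+1,k}$, and
\[
V_k=\E\norm{v_{\cdot,k}}_t^2,\qquad D_k=\E\norm{d_{\cdot,k}}_t^2,\qquad X_k=\norm{\hat\varepsilon}_t^2,\qquad S_k=\frac1b\norm{\varepsilon}_t^2.
\]
Thus $V_k$ is the mean-squared value error on the buffer. We denote the sums of these quantities over $k\ge0$ by $V,D,X,S$.

We have $\xi_{k+1}-\xi_k=\alpha(g_k+\zeta_k)$, where $\zeta_k$ is a martingale difference and
\[
g_k=\sum_{j\in B_t}w_{t-j}\,\phi_j(\hat\varepsilon_j-d_{j,k}).
\]
Since $\norm{\phi_j}\le1$, the minibatch average of $\phi_jd_{j,k}$ has second moment at most $D_k$. The minibatch average of $\phi_j\varepsilon_j$ has squared mean at most $X_k$ and variance at most $S_k$. Therefore,
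\begin{equation}\label{eq:moments}
\E\norm{g_k}^2\le2(D_k+X_k),\quad \E\norm{\zeta_k}^2\le2(D_k+S_k),\quad \E\norm{g_k+\zeta_k}^2\le2(D_k+X_k+S_k).
\end{equation}
Whenever $d_j=v_j-\gamma v_{j+1}$, we have
\begin{equation}\label{eq:identity}
2v_jd_j=d_j^2+v_j^2-\gamma^2v_{j+1}^2=d_j^2+\beta v_j^2+\gamma^2(v_j^2-v_{j+1}^2).
\end{equation}
Expand $\norm{\xi_{k+1}}^2$, apply \eqref{eq:moments} and \eqref{eq:identity}, and sum over $k$. Since $\alpha\le1/4$, we obtain
\begin{equation}\label{eq:energy}
\frac D2+\mathcal T\le\frac{\norm{\xi_0}^2}{\alpha}+2\sqrt{VX}+2\alpha(X+S),\qquad
\mathcal T:=\sum_k\E\sum_{j\in B_t}w_{t-j}\big(v_{j,k}^2-\gamma^2v_{j+1,k}^2\big).
\end{equation}

For uniform weights, the inner sum in $\mathcal T$ telescopes and leaves a single negative term. It belongs to the newest state $s_{t+1}$, which serves as a target but whose own transition is not yet in the buffer. We will offset this term against positive terms that the same state contributes in later rounds. For this we use Young's inequality in the form
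\begin{equation}\label{eq:young}
\psi x^2\le cy^2+\frac{\psi c}{c-\psi}(x-y)^2\qquad(0<\psi<c).
\end{equation}
The cost of waiting $a$ rounds is measured by
\[
\Delta_a=\sum_{k\ge0}\E\norm{\xi_{k+aK}-\xi_k}^2 .
\]
The next lemma converts the resulting bounds into stability.

\begin{lemma}\label{lem:sum}
Suppose that the homogeneous system satisfies $V+D\le C_0\norm{\xi_0}^2$, where $C_0$ does not depend on $T$ or on the trajectory. Then the algorithm is stable.
\end{lemma}
\begin{proof}
Let $T\to\infty$ and average over trajectories as well. Since $w_0>0$, the sum $\sum_t\E(\phi_t^\tp\xi_{tK})^2$ is finite. By \eqref{eq:moments}, so is $\sum_k\E\norm{\xi_{k+1}-\xi_k}^2$. Hence $\sum_t\E(\phi_{t+n}^\tp\xi_{tK})^2<\infty$ for each fixed $n$.

By Assumptions~\ref{ass:chain} and~\ref{ass:feat}, there are $n\ge1$ and $\omega>0$ such that $\E[\phi_{t+n}\phi_{t+n}^\tp\mid s_t]\succeq\omega I$. The vector $\xi_{tK}$ depends only on the states up to $s_t$ and on earlier minibatches. It follows that $\sum_t\E\norm{\xi_{tK}}^2<\infty$. Every initial mode has positive probability, so Fact~\ref{fact:mjls} applies.
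\end{proof}

\subsection{Stability and finite-time errors for uniform replay}
We need two bounds on $\Delta_a$. The second one, which gives the correct dependence on $N$, is a discrete analogue of the energy estimate for parabolic equations \cite{lions1972}.

\begin{lemma}\label{lem:move}
Let $Z=2(D+X)$. For uniform replay and $1\le a\le N$,
\begin{align}
\Delta_a&\le2\eta^2a^2Z+4\alpha\eta a(D+S),\label{eq:move1}\\
\Delta_a&\le4\eta a\sqrt{VZ}+\frac{2\eta^2a^3}{N}Z+4\alpha\eta a(D+S).\label{eq:move2}
\end{align}
\end{lemma}
\begin{proof}
Let $n=aK$ and write
\[
y_k:=\xi_{k+n}-\xi_k=\alpha\sum_{l=k}^{k+n-1}g_l+\alpha\sum_{l=k}^{k+n-1}\zeta_l .
\]
By orthogonality and \eqref{eq:moments}, the second moments of the last term sum over $k$ to at most $\mathcal M:=2\alpha\eta a(D+S)$. Those of the first term sum to at most $\alpha^2n^2Z$. This proves \eqref{eq:move1}.

For $k\le l<k+n$, the buffer $B_{t(l)}$ contains the $N-a$ indices of $B_{t(k)}\cap B_{t(k)+a}$. For these indices we use $\phi_j^\tp y_k=v_{j,k+n}-v_{j,k}$. For the other $a$ indices we use $|\phi_j^\tp y_k|\le\norm{y_k}$. This gives
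\[
\frac1N\sum_{j\in B_{t(l)}}\E(\phi_j^\tp y_k)^2\le2V_k+2V_{k+n}+\frac aN\E\norm{y_k}^2 .
\]
Now take the inner product of the formula for $y_k$ with $y_k$, take expectations, and sum over $k$. The definition of $g_l$ and the Cauchy--Schwarz inequality yield
\[
\Delta_a\le\eta a\sqrt{(4V+a\Delta_a/N)Z}+\sqrt{\Delta_a\mathcal M}
\le2\eta a\sqrt{VZ}+\sqrt{\Delta_a}\Big(\eta a\sqrt{aZ/N}+\sqrt{\mathcal M}\Big).
\]
The last product is at most $\Delta_a/2+\eta^2a^3Z/N+\mathcal M$, which proves \eqref{eq:move2}.
\end{proof}

\begin{theorem}\label{thm:stable}
If $\eta\le\Lambda/200$, then uniform replay is stable on every instance. Moreover, for every trajectory and every $T\ge1$,
\begin{equation}\label{eq:finite}
\frac1{KT}\sum_{k<KT}V_k\le\frac{4\norm{\theta_0-\theta^*}^2}{\beta\,\alpha K\,T}+\frac{35}{\beta^2}\bar X+\frac{10\alpha\kappa}{\beta}\bar S .
\end{equation}
Here $\kappa=\max\{1,1/(\beta N)\}$, and $\bar X,\bar S$ are the averages of $X_k,S_k$ over $k<KT$.
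\end{theorem}
\begin{proof}
For uniform weights,
\[
\mathcal T=\beta V+\frac{\gamma^2}{N}\sum_k\E\big(v_{t-N+1,k}^2-v_{t+1,k}^2\big).
\]
Choose numbers $0\le r_a\le\beta/2+\gamma^2\mathbf 1_{\{a=N\}}$ for $1\le a\le N$, with sum $c>\gamma^2$. Apply \eqref{eq:young} with $\psi=\gamma^2$, $x=v_{t+1,k}$, and $y=v_{t+1,k+aK}$, and average over $a$ with weights $r_a/c$. At update $k+aK$, transition $t+1$ has age $a-1$. Summing over $k$ therefore gives
\[
\frac{\gamma^2}{N}\sum_k\E v_{t+1,k}^2\le\frac\beta2V+\frac{\gamma^2}{N}\sum_k\E v_{t-N+1,k}^2+\mathcal R,\qquad
\mathcal R:=\frac{c}{N(c-\gamma^2)}\max_{a:\,r_a>0}\Delta_a .
\]
Thus $\mathcal T\ge\beta V/2-\mathcal R$. We claim that the $r_a$ can be chosen so that
\begin{equation}\label{eq:R}
\mathcal R\le\frac\beta8V+\frac14(D+X)+\frac{\alpha\kappa}{2}S .
\end{equation}

\noindent$\bullet$ \textbf{The case $\beta N<4$}: Take every $r_a$ as large as allowed, so that $c=\gamma^2+\beta N/2\le3$. By \eqref{eq:move1},
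\[
\mathcal R\le\frac{24\eta^2}{\beta}(D+X)+\frac{24\alpha\eta}{\beta N}(D+S).
\]
Since $\alpha\le\eta\le\sqrt\beta/50$, this implies \eqref{eq:R}.

\noindent$\bullet$ \textbf{The case $\beta N\ge4$}: Let $m=\lceil4/\beta\rceil\le\min\{N,5/\beta\}$. Take $r_a=\beta/2$ for $a\le m$ and $r_a=0$ otherwise. Then $c\ge2$, so $c/(c-\gamma^2)\le2$. By \eqref{eq:move2} and $\eta/N\le\beta^{3/2}/200$,
\[
\mathcal R\le\frac15\sqrt{\beta VZ}+\frac{Z}{80}+\frac\alpha5(D+S).
\]
The first term is at most $\beta V/8+2Z/25$. Since $4/25+1/40+1/20<1/4$, we again obtain \eqref{eq:R}.

Finally, insert \eqref{eq:R} and $2\sqrt{VX}\le\beta V/8+8X/\beta$ into \eqref{eq:energy}. The result is
\[
\beta V+D\le\frac{4\norm{\xi_0}^2}{\alpha}+\frac{35}{\beta}X+10\alpha\kappa S .
\]
Dividing by $\beta KT$ gives \eqref{eq:finite}. The homogeneous system has $X=S=0$, so Lemma~\ref{lem:sum} gives stability.
\end{proof}

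\section{Matching Divergence Results}

\subsection{Reduction to periodic features}
Given vectors $\{f_j\}_{j\in\mathbb Z}$, consider the deterministic recursion
\begin{equation}\label{eq:mean}
x_{k+1}=(I-\alpha A_{t(k)})x_k,\qquad A_t=\sum_{j\in B_t}w_{t-j}\,f_j(f_j-\gamma f_{j+1})^\tp .
\end{equation}

\begin{lemma}\label{lem:periodic}
Let $\{f_j\}$ be a periodic sequence in the unit ball that spans $\R^p$. Suppose that \eqref{eq:mean}, with $\alpha$ replaced by some $\alpha'\in(0,\alpha]$, has an exponentially growing solution. Then Algorithm~\ref{alg} is divergent on an instance with zero rewards, for every $b$.
\end{lemma}
\begin{proof}
Take the states to be the integers modulo a period of length at least two, and give state $j$ the feature $\sqrt{\alpha'/\alpha}\,f_j$. Let the chain stay in place with probability $\varrho$ and advance by one otherwise. For $0<\varrho<1$, both assumptions hold and the set of modes does not depend on $\varrho$. On this set, the matrix $\mathcal H_1(\varrho)$ extends continuously to $\varrho=0$.

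At $\varrho=0$, start from the window $s_j=j$ with randomly drawn ages. The minibatches are independent, so $\E\xi_k$ follows \eqref{eq:mean} with step $\alpha'$. Since $\E\xi_{tK}$ is the sum of the blocks of $q^t$, we get $\sigma(\mathcal H_1(0))>1$. By continuity, $\sigma(\mathcal H_1(\varrho))>1$ for small $\varrho>0$.
\end{proof}

\subsection{A construction for arbitrary weights}
The first construction copies the error into a new coordinate before the old coordinate is corrected. The copying step is a relative of the classical two-state example in \cite{tsitsiklis1996}. Write $W_m=\sum_{a<m}w_a$, with $w_a=0$ for $a\ge N$.

\begin{lemma}\label{lem:copy}
Suppose that $1\le m\le N$, $W_m>0$, and $\eta\ge7\gamma^{-2m}W_{2m+2}/W_m^2$. Then the algorithm is divergent on some instance.
\end{lemma}
\begin{proof}
Let $L=m+2$, $p=N+3$, and $\delta=(3\eta W_{2m+2})^{-1/2}<1$. Read coordinate indices modulo $p$. For each integer $i$, set
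\[
(f_{iL},\dots,f_{iL+L-1})=(\delta e_{i+1},\ \gamma^{m-1}e_i,\ \gamma^{m-2}e_i,\ \dots,\ e_i,\ 0).
\]
Only two of these transitions contribute to $A_t$. Transition $iL$ has the matrix $\delta e_{i+1}(\delta e_{i+1}-\gamma^me_i)^\tp$, and transition $iL+m$ has the matrix $e_ie_i^\tp$. Hence all entries of $I-\alpha A_t$ are nonnegative.

Start from $x_0=e_0$. For $i\ge1$, let $Y_i$ be coordinate $i$ at the end of round $(i-1)L+m-1$. In rounds $(i-1)L,\dots,iL+m-1$, the $i$th diagonal entry of $A_t$ comes only from transition $(i-1)L$, at ages $0,\dots,2m+1$. Therefore, throughout rounds $iL,\dots,iL+m-1$, coordinate $i$ is at least
\[
\big(1-\eta\delta^2(W_{2m+2}-W_m)\big)Y_i .
\]
During those rounds, coordinate $i+1$ receives at least $\eta\delta\gamma^mW_m$ times this amount, and it retains a fraction of at least $1-\eta\delta^2W_m$. Since $\eta\delta^2W_{2m+2}=1/3$,
\[
Y_{i+1}\ge\tfrac23\,\eta\delta\gamma^mW_m\,Y_i\ge\sqrt{28/27}\;Y_i .
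\]
The same argument gives $Y_1>0$, so Lemma~\ref{lem:periodic} applies.
\end{proof}

\subsection{Sharp constructions for uniform replay}
In this subsection, replay is uniform and $\gamma\ge1/2$. Let $\ell=\lceil\beta^{-1/2}\rceil$, so that $\ell^{-2}\le\beta\le4\ell^{-2}$. In both lemmas below, $\beta$ is small enough that $\ell\ge4$.

A \emph{block} is a sequence $f_j=(\mu_j,\nu_j)^\tp$, $0\le j\le L$, in the unit disk, with $f_0=f_L=0$ and $\norm{f_{j+1}-f_j}\le1/\ell$. Every block satisfies
\begin{equation}\label{eq:block}
\norm{f_j-\gamma f_{j+1}}\le2/\ell,\qquad\norm{f_j-\gamma f_{j+1}}^2+\beta\norm{f_j}^2\le8/\ell^2 .
\end{equation}
For short buffers, we use a block in which the squared value of a state tends to fall between its arrival and its removal.

\begin{lemma}\label{lem:short}
There are absolute constants $c_0\in(0,1]$ and $C_1$ such that, if $\beta N\le c_0$ and $\eta\ge C_1\sqrt\beta$, the algorithm is divergent on some instance.
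\end{lemma}
\begin{proof}
By Lemma~\ref{lem:periodic}, we may reduce $\alpha$ until $\eta=C_1/\ell$. Let $\tau=1/200$ and $n=\lceil N/\ell\rceil$. The block makes $n$ circuits of the polygon
\[
(0,0)\to(2\tau,0)\to(2\tau,\tfrac12)\to(\tau,\tfrac12)\to(0,0),
\]
with $\ell$ equal steps per edge. Thus $L=4n\ell$ and $4N\le L\le4(N+\ell)$. Set $f_j=0$ outside the block. Run \eqref{eq:mean} over $k\in\mathbb Z$ with $x_k=e_1$ for $k\le0$, and write the final vector as $Me_1$, where $M$ is the product of the update matrices. Define $v_{j,k}$ and $d_{j,k}$ from $f_j$ and $x_k$ as before.

\noindent$\bullet$ \textbf{Energy balance}: By \eqref{eq:block},
\[
\sum_k\norm{\alpha A_{t(k)}}\le\rho:=2\eta L/\ell\le8C_1(\beta N+1/\ell).
\]
Since $1/\ell\le\sqrt{c_0}$, we can make $\rho$ and $1/\ell$ as small as needed by choosing $c_0$ after $C_1$. In particular, $\norm{x_k-e_1}\le e^\rho-1\le2\rho\le1$. Now sum the inequality $\norm{x_{k+1}}^2\ge\norm{x_k}^2-2\alpha x_k^\tp A_tx_k$ and use \eqref{eq:identity} and \eqref{eq:block}. After shifting the terms of the oldest state by $NK$ updates, we get
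\begin{equation}\label{eq:gain}
\norm{Me_1}^2-1\ge\gamma^2\Gamma-\frac{32\eta L}{\ell^2},\qquad
\Gamma:=\frac\alpha N\sum_k\big(v_{t(k)+1,k}^2-v_{t(k)+1,k+NK}^2\big).
\end{equation}

\noindent$\bullet$ \textbf{Expansion of $\Gamma$}: Write $s=t(k)+1$. Telescoping each difference gives
\[
\Gamma=\frac{\alpha^2}{N^2}\sum_{(k,l,j)}(v_{s,l}+v_{s,l+1})\,(f_s^\tp f_j)\,d_{j,l}.
\]
The sum runs over the $LN^2K^2$ triples with $0\le j<L$, $j\in B_{t(l)}$, and $k\le l<k+NK$. We have
\[
|v_{s,l}+v_{s,l+1}-2\mu_s|\le4\rho,\qquad|d_{j,l}|\le\frac4\ell,\qquad|d_{j,l}-(\mu_j-\mu_{j+1})|\le\frac{4\rho}{\ell}+\frac4{\ell^2},
\]
and also $|2\mu_s^2\mu_j(\mu_j-\mu_{j+1})|\le32\tau^4/\ell$. Hence each summand is at least
\[
2\mu_s\nu_s\,\nu_j(\mu_j-\mu_{j+1})-\frac1\ell\Big(32\tau^4+20\rho+\frac4\ell\Big).
\]
By the shape of the polygon, the first term is never negative. Let $\mathcal I$ be the set of the $L/4$ transitions along third edges. If $t(k)$ and $j$ both lie in $\mathcal I$, the first term is at least $\tau^2/(2\ell)$.

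To count such triples, split $\{0,\dots,L-1\}$ into at most $3L/N$ intervals of at most $\lceil N/2\rceil$ indices. By Cauchy--Schwarz, at least $LN/48$ ordered pairs in $\mathcal I^2$ share an interval. So at least $LN/96$ pairs $(t,j)\in\mathcal I^2$ satisfy $0\le t-j\le(N-1)/2$. Each of them gives $\sum_{i=0}^{K-1}\big((N-t+j)K-i\big)\ge NK^2/2$ triples. Therefore,
\[
\Gamma\ge\frac{\eta^2L}{\ell}\Big(\frac{\tau^2}{384}-32\tau^4-20\rho-\frac4\ell\Big).
\]
Set $c_1=\tau^2/1000$ and $C_1=200/c_1$. Choose $c_0$ so that $20\rho+4/\ell\le\tau^2/2000$. The bracket is then at least $c_1$, and \eqref{eq:gain} gives $\lambda:=\norm{Me_1}>1$.

\noindent$\bullet$ \textbf{Closing the cycle}: Choose a symmetric orthogonal matrix $O$ with $Me_1=\lambda Oe_1$. Alternate the blocks $\{f_j\}$ and $\{Of_j\}$, separated by $N$ zeros. One period then acts by the matrix $(OMO)M$, which maps $e_1$ to $\lambda^2e_1$. Lemma~\ref{lem:periodic} completes the proof.
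\end{proof}

A long buffer has time to correct any error that remains visible to the stored features. The next block therefore rotates the error entirely into a new coordinate.

\begin{lemma}\label{lem:long}
There are absolute constants $\beta_0>0$ and $C_2$ such that, if $\beta\le\beta_0$, $\beta N\ge c_0$, and $\eta\ge C_2\beta^{3/2}N$, the algorithm is divergent on some instance.
\end{lemma}
\begin{proof}
Let $c_2=\min\{c_0/384,10^{-6}\}$, $n=2\lceil c_2\ell\rceil$, and $L=12n\ell$. Choose $\beta_0$ so that $n\ge288$. Then $L\le48c_2\ell^2$, which gives
\[
2L\le N,\qquad\mathcal E:=8L/\ell^2\le10^{-3}.
\]
The block has three parts of length $L/3$. The first goes from $0$ to $e_1$ and back in equal steps. The second makes $n$ circuits of the square
\[
(0,0)\to(0,\tfrac12)\to(\tfrac12,\tfrac12)\to(\tfrac12,0)\to(0,0),
\]
with $\ell$ equal steps per edge. The third is the image of the second under $(\mu,\nu)\mapsto(\mu,-\nu)$.

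Let $P_t=\sum_{j=0}^tf_j(f_j-\gamma f_{j+1})^\tp$. The off-diagonal contributions of the last two parts cancel, so $P_{L-1}$ is diagonal. By \eqref{eq:identity} and \eqref{eq:block}, its second diagonal entry $r$ lies in $[0,\mathcal E/2]$.

\noindent$\bullet$ \textbf{Reduction to a plane}: Let $p=N+3$ and read coordinate indices modulo $p$. Stage $i$ places the feature $\mu_je_i+\nu_je_{i+1}$ at position $iL+j$, for $0\le j<L$. During stage $i$, the buffer contains all of stage $i-1$, whose total matrix is diagonal. The older stages in the buffer involve neither $e_i$ nor $e_{i+1}$. Hence the plane spanned by these two vectors is invariant during stage $i$. In its coordinates, each update in round $iL+t$ is
\[
x\mapsto(I-hQ_t)x,\qquad Q_t=P_t+re_1e_1^\tp,\qquad0\le t<L,
\]
where $h=\alpha'/N\le1/(8L)$ and $\alpha'\le\alpha$ is the step in Lemma~\ref{lem:periodic}. It suffices to find $h\in(0,\alpha/N]$ for which these $KL$ updates map $e_1$ to $\lambda e_2$ with $\lambda>1$. Each stage then maps $e_i$ to $\lambda e_{i+1}$.

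\noindent$\bullet$ \textbf{The angle}: For a unit vector $u$, \eqref{eq:identity} and \eqref{eq:block} give
\begin{equation}\label{eq:sym}
-\tfrac12\le u^\tp Q_tu\le\mathcal E-\tfrac18(f_{t+1}^\tp u)^2 .
\end{equation}
So the symmetric part of $Q_t$ has norm at most $1/2$. The skew part is determined by
\[
\omega_t:=\frac{(Q_t)_{12}-(Q_t)_{21}}2=\frac\gamma2\sum_{j=0}^t(\nu_j\mu_{j+1}-\mu_j\nu_{j+1}).
\]
This quantity is zero in the first part. It increases monotonically by $\gamma/4$ per circuit in the second part, and decreases in the same way in the third. Thus $0\le\omega_t\le n/4$, and $\omega_t\ge n/16$ in at least $L/3$ rounds.

Let $u^\perp$ be $u$ rotated counterclockwise by $\pi/2$. Then
\[
(I-hQ_t)u=(1-hu^\tp Q_tu)\,u+h(\omega_t+\chi)\,u^\perp\qquad\text{for some }|\chi|\le\tfrac12 .
\]
The first coefficient lies in $[1/2,3/2]$, and the ratio $z$ of the second coefficient to the first satisfies $|z|\le1$. We have $\arctan z\ge z/2$ on $[0,1]$ and $\arctan z\ge z$ for $z<0$. Hence the update increases the polar angle by $\arctan z\ge h(\omega_t/3-1)$. At $h=\alpha/N$, the total angle is at least
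\[
\frac{\eta L}{N}\Big(\frac n{144}-1\Big)\ge\frac{\eta Ln}{288N}\ge\frac{c_2^2\,\eta}{6\beta^{3/2}N}.
\]
This exceeds $\pi/2$ if $C_2=10/c_2^2$. The total angle is continuous in $h$ and vanishes at $h=0$. So it equals $\pi/2$ for some $h\in(0,\alpha/N]$, and for this $h$ the image of $e_1$ is $\lambda e_2$ with $\lambda>0$.

\noindent$\bullet$ \textbf{The length}: In the first part, $Q_t$ is diagonal, so the direction remains $u=e_1$. In at least $L/6$ of these rounds, $f_{t+1}^\tp u\ge1/2$. Each update multiplies the length by at least $1-hu^\tp Q_tu$. Using \eqref{eq:sym} and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we conclude that
\[
\log\lambda\ge hKL\Big(\frac1{192}-\mathcal E-\frac h4\Big)>0 .
\]
\end{proof}

The three constructions together cover all buffer sizes and all $\gamma\ge1/2$.

\begin{theorem}\label{thm:diverge}
There is an absolute constant $C$ with the following property. For all $\gamma\in[1/2,1)$, all $N,K,b\ge1$, and all $\alpha\le1/4$ with $\alpha K\ge C\Lambda$, uniform replay is divergent on some instance with zero rewards.
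\end{theorem}
\begin{proof}
Take $C=\max\{C_1,C_2,112\beta_0^{-3/2}\}$. If $\beta N\le c_0$, use Lemma~\ref{lem:short}. If $\beta N>c_0$ and $\beta\le\beta_0$, use Lemma~\ref{lem:long}. If $\beta>\beta_0$, then $\eta\ge112N\ge28N/\gamma^2$, and Lemma~\ref{lem:copy} applies with $m=1$.
\end{proof}

\subsection{Implications for the choice of parameters}
Theorems~\ref{thm:stable} and~\ref{thm:diverge} have the following consequences.

$\bullet$ \textbf{Buffer size}: The critical value of $\alpha K$ has order $\sqrt{1-\gamma}$ for all $N$ up to the horizon $1/(1-\gamma)$. Beyond the horizon it grows linearly in $N$, with a slope of order $(1-\gamma)^{3/2}$. Larger minibatches do not change this order.

$\bullet$ \textbf{One update per transition}: Let $K=1$ and $\alpha=1/4$. As $\gamma\to1$, a buffer of order $(1-\gamma)^{-3/2}$ is necessary and sufficient for stability on all instances. The buffer does not have to be longer than the mixing time.

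$\bullet$ \textbf{Estimation error}: The first term in \eqref{eq:finite} improves in proportion to $K$ throughout the range of Theorem~\ref{thm:stable}. For a fixed instance and discount factor, the third term is $O(\alpha/b)$ and the second has expectation $O(1/N)$. To see the latter, let $\bar g$ and $\hat\Sigma$ be the buffer averages of $\phi_j\varepsilon_j$ and $\phi_j\phi_j^\tp$, so that $X_k=\bar g^\tp\hat\Sigma^\dagger\bar g$. Geometric mixing gives $\E\norm{\bar g}^2=O(1/N)$. By Chebyshev's inequality, $\hat\Sigma\succeq\frac12\E\hat\Sigma$ outside an event of probability $O(1/N)$, and on that event $X_k\le\max_j\varepsilon_j^2$.

\begin{remark}
All our examples regularly visit a state with zero features. Such a state acts as a terminal state, since it contributes neither a target value nor an update. The examples can therefore be read as episodic tasks whose transitions enter and leave the buffer one at a time. The population matrix used in the analysis of \cite{voelcker2025} is positive definite for on-policy data, so it cannot detect this instability.
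\end{remark}

\section{Discussions on the Sampling Weights}

We now ask which weights allow the highest replay ratio. Favoring recent data cannot give more than linear growth in $N$. Indeed, if $w_a$ is nonincreasing, Lemma~\ref{lem:copy} with $m=1$ gives divergence for $\eta\ge28/(\gamma^2w_0)$, and $w_0\ge1/N$. The opposite choice does much better. Consider
\begin{equation}\label{eq:geom}
w_a=\bar w\,\gamma^{2(N-1-a)},\qquad\bar w=\frac{\beta}{1-\gamma^{2N}}\le1 .
\end{equation}
Like all weights based on age, these leave the stationary mean update, and hence $\theta^*$, unchanged.

\begin{theorem}\label{thm:weights}
Let $\gamma\in(0,1)$. With the weights \eqref{eq:geom}, the algorithm is stable on every instance whenever
\[
\eta\le\frac{\beta^2}{1152N^3}\,\gamma^{-2N}.
\]
With any weights, it is divergent on some instance whenever $\eta\ge7\gamma^{-2N}$.
\end{theorem}
\begin{proof}
The second claim is Lemma~\ref{lem:copy} with $m=N$. For the first, consider the homogeneous system in the setting of Section~\ref{sec:energy}. There, both $\E\norm{g_k+\zeta_k}^2$ and $\E\norm{\zeta_k}^2$ are at most $D_k$.

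\noindent$\bullet$ \textbf{Energy balance}: Let $\psi=\gamma^{2N}$, $F_k=\bar w\,\E v_{t-N+1,k}^2$, and $F=\sum_kF_k$. With the weights \eqref{eq:geom}, the inner sum in \eqref{eq:energy} telescopes exactly, so
\[
\mathcal T=F-\psi\bar w\sum_k\E v_{t+1,k}^2 .
\]
Apply \eqref{eq:young} with $c=(1+\psi)/2$, $x=v_{t+1,k}$, and $y=v_{t+1,k+NK}$. Since $1-\psi\ge\beta$ and $\bar w\le1$, inequality \eqref{eq:energy} gives
\begin{equation}\label{eq:geomenergy}
\frac\beta2(D+F)\le\frac{\norm{\xi_0}^2}{\alpha}+\frac{2\psi}{\beta}\Delta_N .
\end{equation}
For $j=t-N+1$ and $0\le i<N$, we also have $\gamma^iv_{j+i,k}=v_{j,k}-\sum_{l<i}\gamma^ld_{j+l,k}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:VDF}
V_k\le N^2(D_k+F_k).
\end{equation}

\noindent$\bullet$ \textbf{Movement within a round}: Let $U_t$ be the average of $D_k+F_k$ over round $t$. By \eqref{eq:VDF}, some update $r$ in this round has $V_r\le N^2U_t$. Summing over the updates $i$ of the round, we get
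\[
\sum_i\E\big|(\xi_i-\xi_r)^\tp g_i\big|\le\sum_i\big(\sqrt{V_i}+\sqrt{V_r}\big)\sqrt{D_i}\le2KNU_t .
\]
Fix $tK\le l\le(t+1)K$ and let $y=\xi_l-\xi_r$. We sum the identity
\[
\norm{\xi_{i+1}-\xi_r}^2-\norm{\xi_i-\xi_r}^2=2\alpha(\xi_i-\xi_r)^\tp(g_i+\zeta_i)+\alpha^2\norm{g_i+\zeta_i}^2
\]
over the updates between $l$ and $r$. If $l\ge r$, the terms $(\xi_i-\xi_r)^\tp\zeta_i$ have mean zero, so $\E\norm y^2\le4\eta NU_t+\alpha\eta U_t$. If $l<r$, then $\E(\xi_i-\xi_r)^\tp\zeta_i=\E y^\tp\zeta_i$ for $l\le i<r$. In this case,
\[
\E\norm y^2\le4\eta NU_t-2\alpha\,\E\Big[y^\tp\sum_{i=l}^{r-1}\zeta_i\Big]\le4\eta NU_t+\tfrac12\E\norm y^2+2\alpha\eta U_t .
\]
In both cases $\E\norm y^2\le9\eta NU_t$. Hence any two iterates with indices in $[tK,(t+1)K]$ have mean-squared distance at most $36\eta NU_t$.

\noindent$\bullet$ \textbf{Movement across rounds}: The updates from $k$ to $k+NK$ meet at most $N+1$ rounds. Cauchy--Schwarz and summation over $k$ give
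\[
\Delta_N\le36\eta N(N+1)^2K\sum_tU_t\le144\eta N^3(D+F).
\]
By the hypothesis on $\eta$, the last term in \eqref{eq:geomenergy} is at most $\beta(D+F)/4$. Therefore $D+F\le4\norm{\xi_0}^2/(\alpha\beta)$. Stability follows from \eqref{eq:VDF} and Lemma~\ref{lem:sum}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:weights} determines the exponential rate $2\log(1/\gamma)$ at which the best critical ratio grows with $N$, but it does not determine the polynomial factor. All our thresholds are worst cases over instances, and we have not optimized the constants; in particular, $C$ is very large. Our divergence results concern the expected error, and we do not claim that the threshold for almost sure stability is the same.
\end{remark}

\section{CONCLUSION}
We determined the critical replay ratio of on-policy linear TD(0) with uniform replay, up to absolute constants, jointly in the buffer size, the discount factor, and the learning rate. A high replay ratio can cause divergence without off-policy data or nonlinear approximation. Weighting the buffer toward old transitions makes the critical ratio exponential in the buffer size, with the best possible exponent.

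\end{document}
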